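\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{examples}[theorem]{Examples}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sH}{\mathsf{H}}
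\newcommand{\dist}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title[Manifolds with kinks and Laplacian eigenmaps]{Manifolds with kinks and the injectivity of Laplacian eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Laplacian eigenmaps and diffusion maps represent a space by finitely many eigenfunctions of the limit of its graph Laplacians. We ask whether this representation is faithful on a compact manifold with kinks. Suppose that the manifold is locally $\cC^1$ diffeomorphic to Lipschitz cones, as manifolds with corners and Lipschitz polyhedra are, and that the metric and the positive density are continuous. We prove that the diffusion distance is then doubling in time. As a consequence, finitely many Neumann eigenfunctions give a bi-H\"older embedding and recover the diffusion distance with any prescribed relative accuracy. In the opposite direction, for every $d\ge3$ and every finite $r$, we construct a bounded Lipschitz domain of $\R^d$ and a $\cC^r$ density, arbitrarily close to a constant, for which no finite set of Neumann eigenfunctions separates points. This domain is locally polyhedral except at one point, where it has a tangent hyperplane.
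\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In data analysis, graph Laplacians are used mostly through their eigenvectors. Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL} replace each sample point by the values that the first few eigenvectors take there. Two facts are needed to justify this. The eigenvectors should converge to eigenfunctions on the sampled space, and finitely many of these eigenfunctions should tell the points of the space apart. This paper is about the second fact, for spaces with singular boundary.

Let $X_1,\dots,X_n$ be independent samples from a positive density $p$ on a compact $d$-dimensional Riemannian manifold $(M,g)$. The graph Laplacian with Gaussian kernel is
\[
L_{n,t}f(x)=\frac1{nt^{d/2+1}}\sum_{i=1}^n e^{-\dist_g(x,X_i)^2/t}\,(f(x)-f(X_i)),
\]
where $\dist_g$ may be replaced by the ambient distance if $M$ lies in a Euclidean space. At an interior point and for smooth data, its expectation converges as $t\downarrow0$ to a negative multiple of
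\[
\Delta_{M,p}f=p\,\Delta_Mf+2\nabla p\cdot\nabla f=p^{-1}\operatorname{div}(p^2\nabla f).
\]
Pal and Tewodrose \cite{PT} introduced manifolds with kinks, whose boundary, called the border, is locally the graph of a continuous function. At a point where this function is Lipschitz and continuously directionally differentiable (LCDD), they showed that the leading behavior of $L_{n,t}$ is governed by the inward tangent sector, and they were led to a Neumann condition. On a bounded Lipschitz domain of $\R^d$ with a continuous positive density, and for suitable bandwidths, the eigenvectors of $L_{n,t}$ do converge to the Neumann eigenfunctions of $\Delta_{M,p}$ \cite{GTS}. See \cite{PH} for manifolds with smooth boundary.

We write $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ for the Neumann eigenvalues of $-\Delta_{M,p}$, and $(\phi_k)$ for a corresponding orthonormal basis of $L^2(M,p\,\vol_g)$. The truncated diffusion map and the diffusion distance are defined by
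\[
\Phi_t^N(x):=\big(e^{-\lambda_kt}\phi_k(x)\big)_{1\le k\le N},\qquad
D_t(x,y)^2:=\sum_{k\ge1}e^{-2\lambda_kt}\,|\phi_k(x)-\phi_k(y)|^2 .
\]
The eigenmap is $\Phi^N:=\Phi_0^N$.

On a smooth closed manifold, the full sequence of eigenfunctions gives an embedding into $\ell^2$ \cite{BBG}, and $\Phi^N$ is an embedding for large $N$. Bates \cite{Bates} and Portegies \cite{Portegies} bounded this $N$ in terms of dimension, Ricci curvature, injectivity radius and volume. Less is known on singular spaces. The eigenfunction coordinates of Jones, Maggioni and Schul \cite{JMS} exist in rough domains, but only on interior balls, and their frequencies grow as the ball approaches the boundary. Compact RCD spaces are embedded into $L^2$ by the full sequence of eigenfunctions \cite{AHPT}. Honda and Sire \cite{HS} characterized the non-collapsed ones for which the rescaled truncations are almost isometric embeddings, and these have no singular point. We refer to \cite{Tew,LS} for surveys.

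The difficulty lies near the diagonal of $M\times M$. On a smooth closed manifold, $\Phi^N$ is an immersion for large $N$, and a compactness argument does the rest. At a kink, the eigenfunctions may fail to be differentiable, or their differentials may all vanish. Two nearby points are then distinguished only by terms of higher order, and one must bound that order.

We say that $M$ has \emph{conical kinks} if every point has a neighborhood that is $\cC^1$ diffeomorphic to a neighborhood of the vertex in a Lipschitz cone, see Definition \ref{def:conical}. This cone is linearly equivalent to the closure of the inward sector. Manifolds with corners, solid circular cones, pyramids and all Lipschitz polyhedra, convex or not, have conical kinks. Our first result is the following.

\begin{theorem}\label{th:1}
Let $M$ be a compact connected manifold with conical kinks, of dimension $d\ge2$, endowed with a continuous Riemannian metric $g$ and a continuous positive density $p$. There exists $A>0$ such that
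\begin{equation}\label{eq:doubling}
D_t(x,y)\le A\,D_{2t}(x,y)\qquad\text{for all }x,y\in M\text{ and }0<t\le1.
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item There exists $A'>0$ such that, if $t\in(0,1]$, $\delta\in(0,1)$ and $N\ge A'\big(t^{-1}\log(2/\delta)\big)^{d/2}$, then
\[
(1-\delta)\,D_t(x,y)\le|\Phi_t^N(x)-\Phi_t^N(y)|\le D_t(x,y)\qquad\text{for all }x,y\in M.
\]
\item For every large enough $N$, the eigenmap $\Phi^N:M\to\R^N$ is a bi-H\"older embedding: there exist $c,\alpha,\kappa>0$ such that
\[
c\,\dist_g(x,y)^\kappa\le|\Phi^N(x)-\Phi^N(y)|\le c^{-1}\dist_g(x,y)^\alpha\qquad\text{for all }x,y\in M.
\]
\end{enumerate}
\end{theorem}

The error in (i) is relative, however close $x$ and $y$ are to each other and to a kink. The usual bounds on the tail of the spectral expansion only give an additive error. The exponent $\kappa$ cannot be bounded in terms of the dimension: with constant density, a Euclidean edge of angle $\pi/\nu$, where $\nu\ge2$ is an integer, forces $\kappa\ge\nu$, see \eqref{eq:expansion}.

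Since the pointwise theory of \cite{PT} only requires an inward sector at each point, and spectral convergence only requires a Lipschitz border, one could expect Theorem \ref{th:1} to hold for every LCDD border. Our second result shows that even injectivity may fail.

\begin{theorem}\label{th:2}
Let $d\ge3$ and $r\ge2$ be integers, and let $\eps_0>0$. There exist a set $M\subset\R^d$, which is the closure of a bounded connected Lipschitz domain, a point $o\in\partial M$ and a positive function $p\in\cC^r(\R^d)$ with $\|p-1\|_{\cC^r}\le\eps_0$, such that the following holds for the Euclidean metric.
\begin{enumerate}[label=(\roman*)]
\item Away from $o$, the set $M$ is locally a polyhedron and $p$ is smooth. At $o$, the border is tangent to a hyperplane to infinite order. In particular, every border point is LCDD.
\item For every $N$, there exist distinct interior points $x_N,y_N$ of $M$ such that
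\[
\phi_k(x_N)=\phi_k(y_N)\qquad\text{for all }k\le N.
\]
Thus no finite set of Neumann eigenfunctions of $\Delta_{M,p}$ separates the points of $M$.
\end{enumerate}
\end{theorem}

Dividing $p$ by its integral does not change the eigenspaces, so that $p$ may be taken to be a probability density. The example then satisfies the assumptions of \cite{PT} and of \cite{GTS}. Its graph Laplacians converge spectrally, but no limiting eigenmap is injective. It fails the assumptions of Theorem \ref{th:1} at the single point $o$, where the tangent cone is a half-space. Unlike the pointwise limit of the graph Laplacian, the injectivity of eigenmaps is therefore not ensured by the existence of regular inward sectors.

We prove Theorem \ref{th:1} by following the heat flow of $\delta_x-\delta_y$ from the scale $\dist_g(x,y)$ to the scale $1$. Only finitely many cones are seen on the way, and a Liouville theorem on each of them prevents the flow from decaying too fast. Combining a blow-up with a Liouville theorem is a method of Simon \cite{Simon}, and non-resonant exponents of tangent cones are used in a similar way for harmonic functions in \cite{Ding}. Induction on tangent cones is classical for corner domains \cite{Dauge}; see \cite{EL} for recent work on the Neumann problem in polyhedra. We also use logarithmic convexity \cite{AN} and a weighted energy estimate of Davies--Gaffney type \cite{Davies}.

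For Theorem \ref{th:2}, we show that after a small modification of a half-space, a multiple of $u(x)-u(y)$ can act on local solutions $u$ like a derivative of arbitrarily high order. An edge of fixed angle raises the order. A $\cC^r$-small change of density lowers it by a smaller amount, and puts the derivative in a form to which the next edge applies. A fixed point argument then turns approximate cancellations into exact ones. The use of a cascade of mode conversions goes back to the counterexamples to unique continuation of Pli\'s \cite{Plis} and Miller \cite{Miller}. There the coefficients are only H\"older continuous, whereas here the growth of the order is caused by the border.

We close with the limits of our results. The constants in Theorem \ref{th:1} come from a compactness argument and are not explicit. In Theorem \ref{th:2}, the Lipschitz constant of the border depends on $r$, and we do not prove that $p$ can be taken constant or $\cC^\infty$. We treat neither cusps nor general Lipschitz borders in dimension two.

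\section{Conical kinks}\label{sec:cones}

We write $\bB_R(x)$ for an open ball of $\R^d$ and $\bB_R$ for $\bB_R(0)$. Points of $\R^d$ are written $x=(x',x_d)$, and $\epi(\gamma):=\{x_d\ge\gamma(x')\}$. The notation $a_j\ll b_j$ means that $a_j/b_j\to0$. Sobolev spaces on a closed set are those of its interior. The letter $A$ denotes positive constants that may change from line to line.

\subsection{Euclidean models}

A \emph{Lipschitz epigraph} is either $\R^d$ or, up to a rotation, the epigraph of a Lipschitz function. Equivalently, it is a non-empty closed set $\Omega$ such that $\Omega+U\subset\Omega$ for some non-empty open convex cone $U$. Hence the notion is invariant under linear isomorphisms. A \emph{Lipschitz cone} is a Lipschitz epigraph that is invariant under positive dilations. Limits of closed sets are taken in the sense of Kuratowski. For rescalings $(\Omega-\xi_j)/\eps_j$ of a Lipschitz epigraph, with $\xi_j\in\Omega$, convergence means that the rescaled graph functions, which have the same Lipschitz constant, converge locally uniformly, possibly to $-\infty$.

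\begin{definition}\label{def:conicalpoint}
A point $\xi$ of a closed set $\Omega\subset\R^d$ is \emph{conical} if there exist a Lipschitz cone $T$ and a $\cC^1$ diffeomorphism $F$, from an open neighborhood $O$ of $\xi$ onto an open subset of $\R^d$, such that $F(\xi)=0$ and $F(\Omega\cap O)=T\cap F(O)$.
\end{definition}

We may always assume that $d_\xi F$ is the identity. Then $T=\lim_{\eps\downarrow0}(\Omega-\xi)/\eps$ is the tangent cone of $\Omega$ at $\xi$. The next lemma describes blow-ups whose centers move.

\begin{lemma}\label{lem:scales}
Let $C$ be a Lipschitz cone all of whose points are conical, and let $\xi_j\to\xi$ in $C$. After passing to a subsequence, there exist an integer $m\ge0$, Lipschitz cones $C_0,\dots,C_m$ and positive sequences $1=s_j^0\gg s_j^1\gg\dots\gg s_j^m$ such that the following holds, with $s_j^{m+1}:=0$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps_j>0$ and $s_j^{i+1}\ll\eps_j\ll s_j^i$ along a subsequence, then $(C-\xi_j)/\eps_j\to C_i$ along it.
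\item If $i<m$, then $(C-\xi_j)/s_j^{i+1}$ converges to a translate of $C_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ and $T$ be given by Definition \ref{def:conicalpoint} at $\xi$, with $d_\xi F=\mathrm{Id}$. The set $V:=\{v:T+v=T\}$ is a linear subspace. We argue by descending induction on $\dim V$.

Put $\eta_j:=F(\xi_j)$. If $\eps_j\to0$, the maps $z\mapsto(F(\xi_j+\eps_jz)-\eta_j)/\eps_j$ and their inverses converge locally uniformly to the identity. Hence $(C-\xi_j)/\eps_j$ and $(T-\eta_j)/\eps_j$ have the same limits. The latter sets do not change if we replace $\eta_j$ by its projection on $V^\perp$, and we do so. If $\eta_j=0$ along a subsequence, which is the case when $\dim V=d$, we take $m=0$ and $C_0=T$.

Otherwise, we may assume that $s_j^1:=|\eta_j|$ is positive and that $e_j:=\eta_j/s_j^1$ converges to a unit vector $e\in T\cap V^\perp$. Since $(T-\eta_j)/\eps_j=T-\eta_j/\eps_j$, both claims hold for $i=0$ with $C_0=T$. For smaller scales we write
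\[
(T-\eta_j)/\eps_j=(T-e_j)/(\eps_j/s_j^1).
\]
The points of $T$ near $0$ are conical because those of $C$ are, and then all points of $T$ are conical by dilation. The tangent cone of $T$ at $e$ is $\lim_{R\to\infty}(T-Re)$, which is invariant under the translations of $V\oplus\R e$. We apply the induction hypothesis to $T$ and $(e_j)$, and we multiply the scales it provides by $s_j^1$.
\end{proof}

\subsection{Manifolds with conical kinks}\label{subsec:manifolds}

We use the following part of the framework of \cite{PT}. A compact $\cC^1$ manifold with kinks and Lipschitz border is a compact Hausdorff space covered by charts onto relatively open subsets of Lipschitz epigraphs, whose transition maps extend locally to $\cC^1$ diffeomorphisms between open subsets of $\R^d$. We always use the maximal $\cC^1$ atlas.

\begin{definition}\label{def:conical}
Such a manifold has \emph{conical kinks} if every point is sent to $0$ by a chart whose image is a relatively open subset of a Lipschitz cone.
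\end{definition}

In this case all points of these cones are conical. Near $0$ this follows from the transition maps, and elsewhere from dilation.

\begin{examples}
The cones $\R_+^k\times\R^{d-k}$ are Lipschitz, so that manifolds with corners have conical kinks. A polyhedron coincides with a cone near each of its points, so that Lipschitz polyhedra have conical kinks. The class is stable under products and under $\cC^1$ diffeomorphisms.
\end{examples}

Let $M$ be compact and connected with Lipschitz border, and let $g$ and $p>0$ be continuous. Set $\mu:=p\,\vol_g$ and $\hat g:=g/p$. The Neumann realization of $-\Delta_{M,p}$ is the self-adjoint operator on $L^2(\mu)$ associated with the form
\[
\int_M|\nabla f|_g^2\,p^2\,d\vol_g=\int_M|\nabla f|_{\hat g}^2\,d\mu,\qquad f\in H^1(M).
\]
Until the end of Section \ref{sec:embedding}, gradients on $M$ and the length distance $\dist$ refer to $\hat g$. This distance is comparable to $\dist_g$.

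The manifold $M$ is covered by finitely many open sets that are bi-Lipschitz to balls or half-balls. Thus $\mu$ is Ahlfors $d$-regular and a Poincar\'e inequality holds. By \cite{Sturm}, the heat kernel $\sH_t(x,y)=\sum_ke^{-\lambda_kt}\phi_k(x)\phi_k(y)$ and the eigenfunctions are H\"older continuous on $M$, and
\begin{equation}\label{eq:gaussian}
A^{-1}t^{-d/2}e^{-A\dist(x,y)^2/t}\le\sH_t(x,y)\le A\,t^{-d/2}e^{-\dist(x,y)^2/(At)}\qquad\text{for }0<t\le4.
\end{equation}
The upper bound for the heat trace gives
\begin{equation}\label{eq:weyl}
\lambda_k\ge A^{-1}k^{2/d}.
\end{equation}

\subsection{A Liouville theorem on cones}

A \emph{caloric function} on a Lipschitz epigraph $\Omega$ is a continuous map $v:(0,\infty)\to L^2(\Omega)$, locally bounded in $H^1(\Omega)$, such that
\begin{equation}\label{eq:caloric}
\int_\Omega(v(t)-v(s))\,\varphi=-\int_s^t\!\!\int_\Omega\nabla v\cdot\nabla\varphi\qquad\text{for all }0<s<t\text{ and }\varphi\in H^1(\Omega).
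\end{equation}
Given $B,K>0$ and $R\ge0$, we consider the bounds
\begin{equation}\label{eq:decay}
\|v(t)\|_{L^2}\le Bt^{-K},\qquad \big\|(|z|-R)_+^n\,v(t)\big\|_{L^2}\le B\,(4nt)^{n/2}\,t^{-K},
\end{equation}
for all $t>0$ and all integers $n\ge4K$.

\begin{proposition}\label{prop:liouville}
Let $C\subset\R^d$ be a Lipschitz cone, with $d\ge2$. There exists a countable set $S_C\subset\R$ such that the following holds for every caloric function $v$ on $C$ with $v(1)\ne0$.
\begin{enumerate}[label=(\roman*)]
\item The numbers $K$ for which $v$ satisfies \eqref{eq:decay}, with some $B$ and $R$, are bounded from above.
\item If $v$ satisfies \eqref{eq:decay} with $R=0$, then $K\in S_C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Sigma$ be the intersection of the interior of $C$ with the unit sphere. The embedding $H^1(\Sigma)\subset L^2(\Sigma)$ is compact, by the Rellich theorem in $C$ applied to products with a radial bump function. Let $(\psi_k)$ be an orthonormal basis of Neumann eigenfunctions of $\Sigma$, with eigenvalues $\alpha_k(\alpha_k+d-2)$, where $\alpha_k\ge0$. For integers $l\ge0$, put
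\[
f_{k,l}(z):=|z|^{\alpha_k+2l}\,\psi_k(z/|z|),\qquad S_C:=\bigcup_k\Big(\frac{\alpha_k}2+\frac d4+\mathbb Z\Big).
\]
Assume that $v$ satisfies \eqref{eq:decay}, and consider the moments $m_{k,l}(t):=\int_Cv(t)f_{k,l}$.

\textbf{Step 1.} We bound the moments. Let $\beta:=\alpha_k+2l$ and $a:=R+\sqrt t$, and fix an integer $n>\max(4K,\beta+d/2)$. Since $1+|z|/a\le2+(|z|-R)_+/\sqrt t$, the $L^2$ norm of $(1+|z|/a)^nv(t)$ is at most $At^{-K}$. By homogeneity, the $L^2$ norm of $(1+|z|/a)^{-n}f_{k,l}$ is a constant times $a^{\beta+d/2}$. Hence
\begin{equation}\label{eq:moment}
|m_{k,l}(t)|\le A\,(R+\sqrt t)^{\beta+d/2}\,t^{-K}\qquad\text{for all }t>0.
\end{equation}

\textbf{Step 2.} We show that the moments are polynomials in $t$. Let $\chi\in\cC_c^\infty(\R^d)$ be radial and equal to $1$ near $0$. Then $\chi f_{k,l}\in H^1(C)$. In polar coordinates we find $\Delta f_{k,0}=0$, $\Delta f_{k,l}=2l(2\alpha_k+2l+d-2)f_{k,l-1}$ for $l\ge1$, and
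\[
\int_C\nabla(\chi f_{k,l})\cdot\nabla\varphi=-\int_C\Delta(\chi f_{k,l})\,\varphi\qquad\text{for }\varphi\in\cC_c^\infty(\R^d\setminus\{0\}).
\]
These $\varphi$ are dense in $H^1(C)$ because $d\ge2$. We use $\chi(\cdot/\rho)f_{k,l}$ as a test function in \eqref{eq:caloric} and let $\rho\to\infty$, which the weighted bounds of Step 1 allow. We obtain that $m_{k,0}$ is constant and that $m_{k,l}'$ is a multiple of $m_{k,l-1}$.

\textbf{Step 3.} We show that some moment is not zero. Summing the squares of the bounds \eqref{eq:decay} against $\eps^n/n!$, we see that $\int_Ce^{\eps|z|^2}v(1)^2<\infty$ for some $\eps>0$. Let $v_k(\rho):=\int_\Sigma v(1,\rho\omega)\psi_k(\omega)\,d\omega$. The function
\[
s\mapsto\int_0^\infty e^{-s\rho^2}\,v_k(\rho)\,\rho^{\alpha_k+d-1}\,d\rho
\]
is holomorphic for $\operatorname{Re}s>-\eps/2$, and its derivatives at $0$ are the numbers $(-1)^lm_{k,l}(1)$. If they all vanish, then $v_k=0$ by injectivity of the Laplace transform. This cannot happen for all $k$, since $v(1)\ne0$.

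Fix $(k,l)$ such that $m_{k,l}$ is a non-zero polynomial. This choice does not depend on $B$, $K$ or $R$. Letting $t\to\infty$ in \eqref{eq:moment} gives $K\le\beta/2+d/4$, which is (i). If $R=0$, then $|m_{k,l}(t)|\le At^{\beta/2+d/4-K}$ on $(0,\infty)$. Looking at both ends of this interval, we see that the exponent is the degree of $m_{k,l}$. This gives (ii).
\end{proof}

\section{Embedding of manifolds with conical kinks}\label{sec:embedding}

This section contains the proof of Theorem \ref{th:1}, whose assumptions are in force. For $x\ne y$ in $M$, we set
\[
u(t):=\sH_t(x,\cdot)-\sH_t(y,\cdot),\qquad D(t):=\|u(t)\|_{L^2(\mu)}=D_t(x,y),\qquad \cN(t):=\log\frac{D(t)}{D(2t)} .
\]
We must bound $\cN$ on $(0,1]$, uniformly in $x$ and $y$. There are three steps, with one subsection for each. We first show that a power bound on $D$ keeps $u$ concentrated near $x$ and $y$. We deduce that $u$ has non-zero blow-up limits. We then apply Proposition \ref{prop:liouville} to these limits.

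\subsection{Localisation}

We have $D(t)^2=\sH_{2t}(x,x)+\sH_{2t}(y,y)-2\sH_{2t}(x,y)$. By \eqref{eq:gaussian}, there exists $c_0>0$, with $c_0\operatorname{diam}M\le1$, such that $D(t)$ is comparable to $t^{-d/4}$ for $t\le2c_0^2\dist(x,y)^2$. Thus
\begin{equation}\label{eq:start}
D(t)\ge A^{-1}\quad\text{and}\quad\cN(t)\le A\qquad\text{for }0<t\le c_0^2\,\dist(x,y)^2,
\end{equation}
with $A$ independent of $x$ and $y$. The spectral expansion shows that $D$ is positive, decreasing and logarithmically convex on $(0,\infty)$. As $\cN(t)/t=-\int_1^2(\log D)'(st)\,ds$, we get
\begin{equation}\label{eq:convex}
0\le\cN(t)\le\frac ts\,\cN(s)\qquad\text{for }0<s\le t.
\end{equation}

\begin{lemma}\label{lem:localisation}
Let $\varrho$ be the distance to $\{x,y\}$. If $K\ge d$ and $D(t)\le Bt^{-K}$ on $(0,T]$, then
\[
\|\varrho^nu(t)\|_{L^2(\mu)}\le B\,(4nt)^{n/2}\,t^{-K}\qquad\text{for all }t\in(0,T]\text{ and all integers }n\ge4K.
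\]
\end{lemma}

\begin{proof}
Let $I(t):=\int\varrho^{2n}u(t)^2\,d\mu$. By \eqref{eq:gaussian}, $I(t)=O(t^{n-d/2})$ as $t\downarrow0$. Since $|\nabla\varrho|\le1$, the inequalities of Young and H\"older give
\[
I'=-2\int\varrho^{2n}|\nabla u|^2\,d\mu-4n\int\varrho^{2n-1}u\,\nabla\varrho\cdot\nabla u\,d\mu\le2n^2\int\varrho^{2n-2}u^2\,d\mu\le2n^2I^{1-1/n}D^{2/n}.
\]
Hence $(I^{1/n})'\le2nB^{2/n}t^{-2K/n}$. As $2K/n\le1/2$, integration from $0$ yields $I^{1/n}\le4nB^{2/n}t^{1-2K/n}$.
\end{proof}

\subsection{Blow-up limits}\label{subsec:blowup}

Consider pairs $x_j\ne y_j$ that converge to the same point, and the corresponding $u_j$, $D_j$, $\cN_j$ and $\varrho_j$. We use a chart centered at the limit point, with values in a Lipschitz cone $C$, and we let $\xi_j\to0$ be the image of $x_j$. After a linear change of coordinates, $\hat g$ is Euclidean at $0$. After multiplying $\mu$ by a constant, which does not affect $\cN_j$, its Lebesgue density equals $1$ at $0$.

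\begin{lemma}\label{lem:blowup}
Let $\eps_j\to0$ and $T_j\to\infty$. Assume that $(C-\xi_j)/\eps_j\to\Omega$, that $\limsup_j\dist(x_j,y_j)/\eps_j\le R$, and that for some $B>0$ and $K\ge d$,
\begin{equation}\label{eq:hyp}
D_j(\eps_j^2t)\le Bt^{-K}D_j(\eps_j^2)\qquad\text{for all }j\text{ and }0<t\le T_j.
\end{equation}
Then there exists a caloric function $v$ on $\Omega$, with $\|v(1)\|_{L^2}=1$, which satisfies \eqref{eq:decay} for every pair $(B,K)$ with $K\ge d$ for which \eqref{eq:hyp} holds.
\end{lemma}

\begin{proof}
Endow $M$ with the metric $\eps_j^{-2}\hat g$ and the measure $\eps_j^{-d}\mu$. The function
\[
v_j(t):=\eps_j^{d/2}\,u_j(\eps_j^2t)/D_j(\eps_j^2)
\]
solves the corresponding heat equation, with $\|v_j(1)\|_{L^2}=1$ and $\|v_j(t)\|_{L^2}\le Bt^{-K}$ for $t\le T_j$. By the spectral theorem, $\sqrt t\,\|\nabla v_j(t)\|_{L^2}$ and $t\,\|\partial_tv_j(t)\|_{L^2}$ are at most $\|v_j(t/2)\|_{L^2}$.

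In the coordinate $z=(\xi-\xi_j)/\eps_j$, the metric and the measure converge locally uniformly to the Euclidean ones, and the domains are uniformly Lipschitz epigraphs. Extend $v_j(t)$ by vertical reflection across the graph. The Rellich and Arzel\`a--Ascoli theorems give a subsequence along which, for every $t>0$, $v_j(t)$ converges strongly in $L^2_{loc}(\R^d)$ and weakly in $H^1_{loc}(\R^d)$. Let $v(t)$ be the restriction of the limit to $\Omega$. The characteristic functions of the domains converge almost everywhere to that of $\Omega$. Thus $v$ inherits the above bounds and satisfies \eqref{eq:caloric} for $\varphi\in\cC_c^\infty(\R^d)$, hence for $\varphi\in H^1(\Omega)$.

Lemma \ref{lem:localisation} gives
\[
\|(\varrho_j/\eps_j)^n\,v_j(t)\|_{L^2}\le B\,(4nt)^{n/2}\,t^{-K}\qquad\text{for }t\le T_j\text{ and }n\ge4K.
\]
On bounded sets of the variable $z$ we have $\varrho_j/\eps_j\ge|z|-R-o(1)$, so that \eqref{eq:decay} holds in the limit. For fixed $R'$, we also have $\varrho_j/\eps_j\ge R'-R-o(1)$ on the whole complement of $\{|z|<R'\}$ in $M$. Hence no part of the norm of $v_j(1)$ escapes to infinity, and $\|v(1)\|_{L^2}=1$.
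\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th:1}]
Suppose that \eqref{eq:doubling} fails. Then there exist pairs $x_j\ne y_j$ such that $\sup_{t\le1}\cN_j(t)\to\infty$. By \eqref{eq:start} and \eqref{eq:convex}, $\dist(x_j,y_j)\to0$. After passing to a subsequence, we are in the setting of Section \ref{subsec:blowup}, and Lemma \ref{lem:scales} provides scales $s_j^i$ and cones $C_i$.

\textbf{Step 1.} We find the range of scales in which control is lost. We may assume that, for each $i\le m$, the supremum of $\cN_j$ on $(0,(s_j^i)^2]$ either is bounded or tends to infinity. Let $i$ be the largest index for which it tends to infinity; the index $0$ has this property. Choose $t_j\le(s_j^i)^2$ with $\cN_j(t_j)\to\infty$, and set
\[
a_j:=\max\big(s_j^{i+1},\,c_0\dist(x_j,y_j)\big).
\]
By the choice of $i$ and \eqref{eq:start}, there exists $K_1\ge d$ such that
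\begin{equation}\label{eq:K1}
\cN_j(t)\le K_1\log2\qquad\text{for }0<t\le a_j^2.
\end{equation}
By \eqref{eq:convex} we have $a_j^2\ll t_j$, and we may assume that $a_j^2\le t_j$ for all $j$. We may also assume that $s_j^{i+1}/a_j$ converges. Then $(C-\xi_j)/a_j$ converges to a translate of $C_i$, by Lemma \ref{lem:scales}.

\textbf{Step 2.} Fix $K\ge K_1$ with $K\notin S_{C_i}$. We show that there exists $B_K$ such that
\begin{equation}\label{eq:allK}
D_j(a_j^2t)\le B_K\,t^{-K}D_j(a_j^2)\qquad\text{for all }j\text{ and }0<t\le t_j/a_j^2.
\end{equation}
By \eqref{eq:K1}, $t^KD_j(t)\le(2t)^KD_j(2t)$ for $t\le a_j^2$. Hence the supremum of $t^KD_j(t)$ on $(0,2t_j]$ is attained at some $\tau_j\in[a_j^2,2t_j]$, and
\begin{equation}\label{eq:record}
D_j(\tau_jt)\le t^{-K}D_j(\tau_j)\qquad\text{for }0<t\le2t_j/\tau_j.
\end{equation}
In particular $\cN_j(\tau_j/2)\le K\log2$. Then \eqref{eq:convex} gives $\cN_j(t_j)\le(2t_j/\tau_j)K\log2$, so that $\tau_j\ll t_j\le(s_j^i)^2$.

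Suppose that $a_j^2\ll\tau_j$ along a subsequence. By Lemma \ref{lem:scales} and \eqref{eq:record}, Lemma \ref{lem:blowup} applies with $\eps_j=\sqrt{\tau_j}$, $\Omega=C_i$ and $R=0$. Proposition \ref{prop:liouville}(ii) then gives $K\in S_{C_i}$, which we have excluded. Thus $\tau_j/a_j^2$ is bounded. Since $D_j(\tau_j)\le D_j(a_j^2)$, the bound \eqref{eq:allK} follows from \eqref{eq:record}, with $B_K=\sup_j(\tau_j/a_j^2)^K$.

\textbf{Step 3.} We apply Lemma \ref{lem:blowup} with $\eps_j=a_j$ and $R=1/c_0$. We obtain one caloric function $v$ on a translate of $C_i$, with $v(1)\ne0$, that satisfies \eqref{eq:decay} for arbitrarily large $K$. Moving the vertex to the origin only increases $R$. This contradicts Proposition \ref{prop:liouville}(i), and \eqref{eq:doubling} is proved.

\textbf{Step 4.} We deduce (i) and (ii). For $t\le1$,
\[
0\le D_t(x,y)^2-|\Phi_t^N(x)-\Phi_t^N(y)|^2\le e^{-\lambda_{N+1}t}D_{t/2}(x,y)^2\le A^2e^{-\lambda_{N+1}t}D_t(x,y)^2.
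\]
By \eqref{eq:weyl}, we have $A^2e^{-\lambda_{N+1}t}\le\delta$ under the assumption of (i), if $A'$ is large enough. This proves (i). Next, start from \eqref{eq:start} at $t=c_0^2\dist(x,y)^2$ and apply \eqref{eq:doubling} until the time is at least $1$. This takes at most $1+\log_2(1/t)$ steps, so that $D_1(x,y)\ge A^{-1}\dist(x,y)^\kappa$ for some $\kappa>0$. With (i) for $t=1$ and $\delta=1/2$, we get the lower bound in (ii). The upper bound is the H\"older continuity of the eigenfunctions.
\end{proof}

\begin{remark}
The proof uses no relation between $\hat g$ and $\mu$. Theorem \ref{th:1} therefore holds for every operator $b^{-1}\operatorname{div}(a\nabla\,\cdot\,)$ with $a$ and $b$ continuous and positive. This includes the limits of the normalized graph Laplacians of \cite{CL}.
\end{remark}

\section{Derivatives of high order as limits of two-point differences}\label{sec:probes}

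In this section we carry out the local part of the proof of Theorem \ref{th:2}. We fix integers $d\ge3$ and $r\ge2$, and we set
\[
\nu:=2r+5,\qquad L:=\cot\frac{\pi}{2\nu},\qquad \bH:=\{x_d\ge Lx_1\},\qquad\bW:=\{x_d\ge L|x_1|\}.
\]
The half-space $\bH$ and the wedge $\bW$ are our two \emph{models}. For a suitable rotation $\zeta$ of the complex coordinate $x_1+\mathrm ix_d$,
\[
\bH=\{\operatorname{Im}\zeta\ge0\},\qquad\bW=\{0\le\arg\zeta\le\pi/\nu\}.
\]
For a model $\bD$, we write $\gamma_\bD$ for its graph function and $G_\bD$ for the finite group generated by the reflections in its faces. We let $\cP_m$ be the space of real polynomials on $\R^d$ of degree at most $m$ that vanish at $0$, with the Euclidean norm of the coefficients. For a polynomial $P$, we write $P[u]:=P(\partial)u$.

\subsection{Configurations and solutions}

A \emph{configuration} is a pair $\cA=(\gamma,p)$, where $\gamma:\R^{d-1}\to\R$ is $3L$-Lipschitz and $p:\R^d\to[1/2,2]$ is $1$-Lipschitz. Configurations carry the topology of locally uniform convergence. We identify a model $\bD$ with $(\gamma_\bD,1)$.

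A \emph{solution} of $\cA$ in an open ball $\bB$, with parameter $\lambda\in\R$, is a bounded continuous function $u$ on $\epi(\gamma)\cap\bB$, of class $H^1$ in smaller concentric balls, such that
\begin{equation}\label{eq:weak}
\int_{\epi(\gamma)}\big(p^2\,\nabla u\cdot\nabla\varphi-\lambda\,p\,u\varphi\big)=0\qquad\text{for all }\varphi\in\cC_c^\infty(\bB).
\end{equation}
Let $\cA_i\to\cA$, and let $u_i$ be solutions of $\cA_i$ in $\bB$. We say that $u_i$ \emph{converges} to $u$ if the parameters converge, the $u_i$ are uniformly bounded, and $u_i(z_i)\to u(z)$ whenever $z_i\in\epi(\gamma_i)$ and $z_i\to z\in\bB$.

\begin{lemma}\label{lem:compact}
Let $\bB'$ be a smaller ball concentric with $\bB$. Every solution in $\bB$ satisfies
\begin{equation}\label{eq:DGNM}
\|u\|_{\cC^{0,\alpha}(\epi(\gamma)\cap\bB')}+\|\nabla u\|_{L^2(\epi(\gamma)\cap\bB')}\le A\,\|u\|_{L^2(\epi(\gamma)\cap\bB)},
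\end{equation}
where $\alpha>0$ and $A$ depend only on $d$, $L$, the radii and a bound on $|\lambda|$. If $\cA_i\to\cA$, every uniformly bounded sequence of solutions of $\cA_i$ in $\bB$ with bounded parameters has a subsequence that converges to a solution of $\cA$.
\end{lemma}

\begin{proof}
Flatten the border by $x\mapsto(x',x_d-\gamma(x'))$ and reflect evenly. This gives a uniformly elliptic equation in divergence form with bounded coefficients, and \eqref{eq:DGNM} follows from the Caccioppoli inequality and the De Giorgi--Nash estimate \cite[Theorem 8.24]{GT}. The Arzel\`a--Ascoli theorem provides a convergent subsequence. The gradients, extended by zero, converge weakly in $L^2_{loc}(\bB)$, so that \eqref{eq:weak} passes to the limit.
\end{proof}

It follows that a uniformly bounded sequence of solutions with convergent parameters converges if and only if its extensions by zero converge in $L^2(\bB)$.

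We say that $\cA$ is \emph{of type $\bD$ at $z$} if $\gamma=z_d+\gamma_\bD(\cdot-z')$ near $z'$ and $p=1$ near $z$. A solution then extends by reflections to a solution of $\Delta u+\lambda u=0$ in a ball around $z$, which is analytic and invariant under $G_\bD$ acting with center $z$. In particular $P[u](z)$ is defined for every polynomial $P$. If this ball is fixed along a convergent sequence of solutions, all derivatives converge locally uniformly in it.

\subsection{Probes}

\begin{definition}\label{def:probe}
Let $\bD$ be a model and $\cQ$ a compact subset of some $\cP_m$. A \emph{probe} on $\bD$ of size $\eps$, indexed by $\cQ$, is a pair $(\cA,\ell)$ of the following kind.
\begin{enumerate}[label=(\roman*)]
\item $\cA(P)=(\gamma,1+h_P)$, for $P\in\cQ$, is a family of configurations. The function $\gamma$ is piecewise affine, does not depend on $P$, and equals $\gamma_\bD$ for $|x'|\ge\eps$. The function $h_P\in\cC_c^\infty(\bB_\eps)$ satisfies $\|h_P\|_{\cC^r}\le\eps$ and depends continuously on $P$ in $\cC^r$.
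\item $\ell$ is a functional, independent of $P$, of one of two forms. A \emph{two-point} functional is $\ell(u)=c\,(u(x)-u(y))$, where $c\ne0$ and $x,y\in\bB_\eps$ are distinct interior points of $\epi(\gamma)$. A \emph{differential} functional is $\ell(u)=R[u](z)$, where $R$ is a polynomial and all $\cA(P)$ are of one type $\bD'$ at $z\in\bB_\eps$, on a common neighborhood.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:attainable}
A sequence of probes $(\cA_i,\ell_i)$ on $\bD$ \emph{produces} $\cQ$ if the sizes tend to $0$ and
\[
\ell_i(u_i)\to P[u](0)
\]
whenever, along a subsequence, $P_i\to P$ in $\cQ$ and solutions $u_i$ of $\cA_i(P_i)$ converge to $u$ in some ball centered at $0$. The set $\cQ$ is \emph{attainable in $\bD$} if it is produced by probes with two-point functionals. A polynomial $P$ is attainable if $\{P\}$ is.
\end{definition}

A non-zero multiple of an attainable polynomial is attainable. The next lemma allows us to take limits one after the other.

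\begin{lemma}\label{lem:diagonal}
Let $(\cA_i,\ell_i)$ be probes of sizes $\eps_i\to0$ that produce $\cQ$. For each $i$, let $(\cA_{i,l},\ell_{i,l})_{l\ge1}$ be probes of size $\eps_i$ with the following property. Along any subsequence $l\to\infty$ with $P_l\to P$, we have $\cA_{i,l}(P_l)\to\cA_i(P)$, and $\ell_{i,l}(u_l)\to\ell_i(u)$ whenever solutions $u_l$ of $\cA_{i,l}(P_l)$ converge to $u$ in a ball $\bB_R$ with $R\ge\eps_i$. Then there exist indices $l(i)$ such that $(\cA_{i,l(i)},\ell_{i,l(i)})$ produces $\cQ$.
\end{lemma}

\begin{proof}
Fix $i$. We claim that the following holds for all large $l$. Let $P\in\cQ$, let $q\le1/\eps_i$ be a positive integer, and let $u$ be a solution of $\cA_{i,l}(P)$ in $\bB_{1/q}$, with parameter $\lambda$, such that $|u|\le i$ and $|\lambda|\le i$. Then there exist $\tilde P\in\cQ$ and a solution $\tilde u$ of $\cA_i(\tilde P)$ in $\bB_{1/q}$, with parameter $\tilde\lambda$, such that $\sup|\tilde u|\le\sup|u|+1$ and
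\[
|P-\tilde P|+|\lambda-\tilde\lambda|+\|u-\tilde u\|_{L^2(\bB_{1/q})}+|\ell_{i,l}(u)-\ell_i(\tilde u)|\le1/i.
\]
Here the solutions are extended by zero. If the claim were false, there would be a sequence of counterexamples with $l\to\infty$ and $q$ fixed. By Lemma \ref{lem:compact} it has a convergent subsequence, and the limit provides $\tilde P$ and $\tilde u$ for all its late terms, a contradiction.

Choose $l(i)$ according to the claim. Suppose that $P_i\to P$ and that solutions $u_i$ of $\cA_{i,l(i)}(P_i)$ converge to $u$ in some ball, which we may shrink to $\bB_{1/q}$. Then $\tilde P_i\to P$ and $\tilde u_i$ converges to $u$. Hence $\ell_{i,l(i)}(u_i)=\ell_i(\tilde u_i)+o(1)\to P[u](0)$.
\end{proof}

If a configuration is of type $\bD'$ at $z$, any small enough probe on $\bD'$ can be \emph{inserted} at $z$: we translate it by $z$ and use its graph function near $z'$, its density near $z$, and its functional. The result is again a configuration, because the Lipschitz bounds can be checked locally.

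\begin{corollary}\label{cor:insertion}
Suppose that $\cQ$ is produced by probes on $\bD$ with differential functionals $R_i[u](z_i)$, where the type at $z_i$ is $\bD'$ and each $R_i$ is attainable in $\bD'$. Then $\cQ$ is attainable in $\bD$.
\end{corollary}

\begin{proof}
Insert at $z_i$ the $l$-th two-point probe of a sequence that produces $R_i$, for $l$ large. A solution of the resulting configuration restricts to a solution of the translated probe in a ball around $z_i$ that does not depend on $l$. Hence Lemma \ref{lem:diagonal} applies.
\end{proof}

\subsection{An algebraic lemma}

Let $E_j$, $j\ge0$, be radial functions with $\Delta E_0=\delta_0$ and $\Delta E_j=E_{j-1}$, of the form
\[
E_j(x)=|x|^{2j+2-d}\,(a_j+b_j\log|x|),
\]
where $b_j=0$ unless $d$ is even and $2j+2\ge d$. The recursion gives $|a_j|+|b_j|\le Aj^{-2}(|a_{j-1}|+|b_{j-1}|)$ for large $j$. Thus $\Gamma_\eta:=\sum_j\eta^jE_j$ is a fundamental solution of $\Delta-\eta$ that is entire in $\eta$, and
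\begin{equation}\label{eq:Gamma}
|\Gamma_\eta(x)|\le A\,|x|^{2-d}\big(1+\big|\log|x|\big|\big)\qquad\text{as long as }|\eta||x|^2\text{ stays bounded.}
\end{equation}
Given a homogeneous polynomial $P$, we define for every polynomial $U$ the following functions on $\R^d\setminus\{0\}$:
\[
\langle U\rangle:=\sum_{j\ge0}P[E_j]\,\Delta^jU,\qquad J(U):=\Delta\langle U\rangle-\langle\Delta U\rangle .
\]
The function $J(U)$ will be the kernel of the first variation with respect to the density.

\begin{lemma}\label{lem:algebra}
Let $P$ be homogeneous of degree $n$ and not divisible by $|x|^2$. Then $J$ is injective on $\cP_{n-1}$.
\end{lemma}

\begin{proof}
Put $\sigma:=|x|^2$ and $c:=2-d/2-n$. We write $(c)_j:=c(c+1)\cdots(c+j-1)$, and we let $\ast$ stand for unspecified polynomials. For $F$ homogeneous of degree $b$,
\begin{equation}\label{eq:laplace}
\Delta(\sigma^\beta F)=4\beta\,(\beta+b+d/2-1)\,\sigma^{\beta-1}F+\sigma^\beta\Delta F.
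\end{equation}

\textbf{Step 1.} We compute $P[E_j]$ for $j<n/2$, which are the only indices that occur. Write $E_j=e_j(\sigma)$. Hobson's formula for the derivatives of a radial function reads
\[
P[E_j]=\sum_{0\le i\le n/2}\frac{2^{n-2i}}{i!}\,e_j^{(n-i)}(\sigma)\,\Delta^iP.
\]
Since $n-i>j+1-d/2$, the derivative $e_j^{(n-i)}$ contains no logarithm, and it is a multiple of $\sigma^{c-1+j+i}$. Let $e_j^{(n)}=\kappa_j\sigma^{c-1+j}$. We have $\kappa_0\ne0$ because $d\ge3$. Differentiating $4\sigma e_j''+2d\,e_j'=e_{j-1}$ exactly $n$ times gives $4j(c-1+j)\kappa_j=\kappa_{j-1}$. Therefore
\begin{equation}\label{eq:PEj}
P[E_j]=2^n\kappa_0\,\sigma^{c-1+j}\Big(\frac{P}{4^j\,j!\,(c)_j}+\sigma\,\ast\Big).
\end{equation}

\textbf{Step 2.} Let $U=\sigma^aF$, where $a\ge0$ is an integer, $F$ is a homogeneous polynomial of degree $b$, and $2a+b<n$. By \eqref{eq:laplace},
\[
\Delta^jU=\sigma^{a-j}\big(4^j\,(-a)_j\,(1-d/2-a-b)_j\,F+\sigma\,\ast\big)\qquad\text{for }j\le a.
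\]
For $j>a$, the term $P[E_j]\Delta^jU$ is of the form $\sigma^{c+a}\ast$. With \eqref{eq:PEj} and the Chu--Vandermonde identity, we get
\begin{equation}\label{eq:bracket}
\langle U\rangle=2^n\kappa_0\,\sigma^{c-1+a}\,(S_aPF+\sigma\,\ast),
\end{equation}
where
\[
S_a=\sum_{j=0}^a\frac{(-a)_j\,(1-d/2-a-b)_j}{j!\,(c)_j}=\frac{(a+b+1-n)_a}{(c)_a}.
\]
The numerator and the denominator of the last fraction are products of $a$ negative numbers. Hence $S_a>0$.

\textbf{Step 3.} The map $J$ sends homogeneous elements of $\cP_{n-1}$ of different degrees to homogeneous functions of different degrees. It is thus enough to show that $J(U)\ne0$ for $U$ as in Step 2, with $a+b\ge1$ and $F$ not divisible by $\sigma$. By \eqref{eq:laplace} and \eqref{eq:bracket},
\[
J(U)=2^{n+2}\kappa_0\,\sigma^{c-2+a}\,(\theta PF+\sigma\,\ast),\qquad
\theta=(c-1+a)(a+b)\,S_a-a\,(a+b+d/2-1)\,S_{a-1},
\]
where the last term is absent if $a=0$. Since $c-1+a<0$, we have $\theta<0$. The polynomial $\sigma$ is irreducible and divides neither $P$ nor $F$. Hence $J(U)\ne0$.
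\end{proof}

\subsection{Lowering the order with the density}

At the cost of $r+1$ orders, a change of density converts one derivative into any other.

\begin{proposition}\label{prop:density}
Let $P$ be a $G_\bD$-invariant homogeneous polynomial of degree $n\ge r+2$, not divisible by $|x|^2$, and attainable in $\bD$. Then $P+\cQ$ is attainable in $\bD$ for every compact set $\cQ\subset\cP_{n-r-1}$. Moreover, every $Q\in\cP_{n-r-1}$ is attainable in $\bD$.
\end{proposition}

\begin{proof}
Let $X$ be the space of $G_\bD$-invariant functions in $\cC_c^\infty(\bB_1\setminus\{0\})$, and let $\cU$ be the space of $G_\bD$-invariant elements of $\cP_{n-1}$. For $U\in\cU\setminus\{0\}$, the function $J(U)$ is invariant, and it is not zero by Lemma \ref{lem:algebra}. Hence the map
\begin{equation}\label{eq:linear}
X\to\cU^*,\qquad h\mapsto\Big(U\mapsto(-1)^n\int h\,J(U)\Big)
\end{equation}
is onto. We fix a finite-dimensional subspace $X_0\subset X$ on which it is bijective, and a norm $|\cdot|$ on $X_0$.

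\textbf{Step 1.} We describe the effect of a density $1+h$. For $h\in X_0$ small and $\eta\in\mathbb C$ with $|\eta|\le1$, set
\[
V_{h,\eta}:=\frac{\Delta h-\eta h}{1+h},\qquad K_{h,\eta}f:=\Gamma_\eta*(V_{h,\eta}f).
\]
The operator $K_{h,\eta}$ has norm $O(|h|)$ on $\cC(\overline{\bB}_1)$. On this space we define the functional
\[
\Lambda_{h,\eta}(f):=\int P[\Gamma_\eta](-y)\;V_{h,\eta}(y)\;\big((\mathrm{Id}-K_{h,\eta})^{-1}f\big)(y)\,dy.
\]
Since $V_{h,\eta}$ vanishes near $0$, every smooth $v$ satisfies
\begin{equation}\label{eq:scatter}
P[v](0)=P[f](0)+\Lambda_{h,\eta}(f),\qquad\text{where }f=v-K_{h,\eta}v.
\end{equation}
The functional $\Lambda_{h,\eta}$ is analytic in $(h,\eta)$ and vanishes for $h=0$. By the Cauchy estimates, $\Lambda_{h,\eta}=\sum_j\eta^j\Lambda_h^{(j)}$ with $\|\Lambda_h^{(j)}\|\le A|h|$. For a polynomial $U$, put
\[
T(h)U:=\sum_j\Lambda_h^{(j)}(\Delta^jU).
\]
We have $K_{h,0}(1+h)=E_0*\Delta h=h$. Thus \eqref{eq:scatter}, with $\eta=0$ and $v=1+h$, shows that
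\begin{equation}\label{eq:const}
T(h)1=0.
\end{equation}
As $P[E_j](-y)=(-1)^nP[E_j](y)$, the part of $T(h)U$ that is linear in $h$ equals
\[
(-1)^n\int\big(\Delta h\,\langle U\rangle-h\,\langle\Delta U\rangle\big)=(-1)^n\int h\,J(U).
\]
So the differential at $0$ of $h\mapsto T(h)|_\cU$ is the restriction of \eqref{eq:linear} to $X_0$. By the inverse function theorem, every small $\omega\in\cU^*$ equals $T(h)|_\cU$ for some $h\in X_0$ that depends continuously on $\omega$, with $|h|\le A|\omega|$.

\textbf{Step 2.} We choose the density. For $Q\in\cQ$ and small $\rho>0$, let $h=h_{\rho,Q}$ correspond to
\[
\omega(U):=\rho^n\,Q[U(\cdot/\rho)](0).
\]
Since $\deg Q\le n-r-1$, we have $|h|\le A\rho^{r+1}$, and so $\|h(\cdot/\rho)\|_{\cC^r}\le A\rho$. The configurations $(\gamma_\bD,1+h_{\rho,Q}(\cdot/\rho))$ and the functional $P[u](0)$ form a probe of size $O(\rho)$, which we index by $P+\cQ$. We claim that these probes produce $P+\cQ$ as $\rho\to0$.

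\textbf{Step 3.} Let $u$ be a solution of such a configuration in a fixed ball $\bB_R$, with $u$ and $\lambda$ bounded independently of $\rho$. Since the density $p=1+h(\cdot/\rho)$ is smooth and invariant, $u$ extends by reflections to a smooth invariant solution of $\operatorname{div}(p^2\nabla u)+\lambda pu=0$ in $\bB_R$. Put
\[
\eta:=-\lambda\rho^2,\qquad v(y):=(1+h(y))\,u(\rho y),\qquad f:=v-\Gamma_\eta*(V_{h,\eta}v),\qquad u^0(x):=f(x/\rho).
\]
The identity $\operatorname{div}(p^2\nabla u)=p\,\Delta(pu)-pu\,\Delta p$ gives $(\Delta-\eta)v=V_{h,\eta}v$. Hence $\Delta f=\eta f$, and $u^0$ is an invariant solution of $\Delta u^0+\lambda u^0=0$ in $\bB_R$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:close}
|u^0-u|\le A|h|\qquad\text{in }\bB_R.
\end{equation}
In particular, the derivatives of $u^0$ are bounded in $\bB_{R/2}$, and the derivatives of order $n$ of $f$ are $O(\rho^n)$ in $\bB_1$.

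Let $U$ be the Taylor polynomial of $f$ at $0$ of degree $n-1$. Then $U-U(0)\in\cU$. For $2j\le n$ we have $\eta^jf=\Delta^jf=\Delta^jU+O(\rho^n)$ in $\bB_1$. For $2j>n$ we have $\Delta^jU=0$, and $\sum_{2j>n}|\eta|^j=O(\rho^n)$. Using \eqref{eq:const} and the choice of $\omega$, we obtain
\[
\Lambda_{h,\eta}(f)=T(h)U+O(|h|\rho^n)=\rho^n\,Q[u^0](0)+O(|h|\rho^n).
\]
We put this in \eqref{eq:scatter} and divide by $\rho^n$:
\[
P[u](0)=(P+Q)[u^0](0)+O(|h|).
\]
If the solutions $u$ converge as $\rho\to0$, then by \eqref{eq:close} the functions $u^0$ have the same limit, and their derivatives at $0$ converge. This proves the claim of Step 2. By Corollary \ref{cor:insertion}, $P+\cQ$ is attainable.

Finally, for $Q\in\cP_{n-r-1}$ and integers $i\ge1$, the polynomials $R_i:=(P+iQ)/i$ are attainable. The unmodified model with the functionals $R_i[u](0)$ produces $Q$, and Corollary \ref{cor:insertion} applies again.
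\end{proof}

\subsection{Raising the order with kinks}

Let $Z:=\operatorname{Re}\zeta^\nu$. If $u$ is analytic and $G_\bW$-invariant, its Taylor series on the plane $\{x_2=\dots=x_{d-1}=0\}$ contains only monomials $\zeta^a\bar\zeta^b$ with $a\equiv b$ modulo $\nu$, and it is symmetric in $\zeta$ and $\bar\zeta$. At the point $\zeta=\delta e^{\mathrm i\vartheta}$ of this plane, we therefore have
\begin{equation}\label{eq:expansion}
u=q(\delta^2)+c_\nu\,\delta^\nu\cos(\nu\vartheta)\,Z[u](0)+O(\delta^{\nu+1}),\qquad c_\nu:=\frac1{2^{\nu-1}\nu!},
\end{equation}
where $q$ is a polynomial. This expansion can be differentiated twice in $\vartheta$. It is uniform along a convergent sequence of solutions of $\bW$.

\begin{lemma}\label{lem:moves}
Let $b\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item The polynomial $Z$ is attainable in $\bW$.
\item If every element of $\cP_{b+2}$ is attainable in $\bH$, then $Zx_2^b$ is attainable in $\bW$.
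\item If $x_2^b$ is attainable in $\bW$, then it is attainable in $\bH$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), leave $\bW$ unmodified, and let $x$ and $y$ be the points of the above plane with $|\zeta|=\delta$ and arguments $\pi/(3\nu)$ and $2\pi/(3\nu)$. By \eqref{eq:expansion}, $(u(x)-u(y))/(c_\nu\delta^\nu)=Z[u](0)+O(\delta)$.

For (ii), leave $\bW$ unmodified again, and let $z_\delta$ be the point $\zeta=\delta$ of the same plane. The wedge is of type $\bH$ at $z_\delta$. Since $\partial_2^bu$ is invariant, \eqref{eq:expansion} gives
\[
-\frac{1}{\nu^2c_\nu\delta^\nu}\,\partial_\vartheta^2\partial_2^bu(z_\delta)=(Zx_2^b)[u](0)+O(\delta).
\]
The left-hand side is $R_\delta[u](z_\delta)$ for some $R_\delta\in\cP_{b+2}$. We conclude with Corollary \ref{cor:insertion}.

For (iii), we put a long thin ridge on the border of $\bH$. For $0<w<a/2$, let
\[
\Pi:=[-w,0]\times[-a,a]^{d-2},\qquad\gamma_{a,w}(x'):=Lx_1+2L\operatorname{dist}(x',\R^{d-1}\setminus\Pi).
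\]
This function is piecewise affine and $3L$-Lipschitz. It equals $L|x_1|$ near $0$, so that $(\gamma_{a,w},1)$ is of type $\bW$ at $0$. It does not depend on $x_2$ in $\bB_{a/2}$. There, the difference quotients of a solution in the direction $x_2$ are solutions. Applying \eqref{eq:DGNM} repeatedly, we see that if $u$ is a solution in $\bB_{a/2}$, then $\partial_2^bu$ is a solution in $\bB_{a/4}$, bounded by $A\sup|u|$ with $A$ independent of $w$.

Fix $a$, let $w\to0$, and suppose that solutions $u_w$ of $(\gamma_{a,w},1)$ converge to a solution $u$ of $\bH$ in a ball containing $\bB_{a/2}$. By Lemma \ref{lem:compact}, the solutions $\partial_2^bu_w$ have limits along subsequences. Each limit equals $\partial_2^bu$ in the interior, hence everywhere by continuity. Thus $\partial_2^bu_w(0)\to\partial_2^bu(0)$.

The unmodified half-space with the functional $\partial_2^bu(0)$ is a probe of size $1/i$ for every $i$, and this constant sequence produces $x_2^b$. We apply Lemma \ref{lem:diagonal} to it, with the ridges $a=1/(di)$, $w=a/(3l)$ and the same functional. We find that $x_2^b$ is produced by probes on $\bH$ with the functional $x_2^b[u](0)$, whose type at $0$ is $\bW$. Corollary \ref{cor:insertion} ends the proof.
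\end{proof}

We can now prove the main result of this section.

\begin{proposition}\label{prop:allorders}
For every $n\ge r+4$, the polynomial $x_2^n$ is attainable in $\bH$.
\end{proposition}

\begin{proof}
The polynomials $Zx_2^b$ and $x_2^n$ are products of linear forms, so that $|x|^2$ does not divide them. They are invariant under $G_\bW$ and under $G_\bH$.

Suppose that $Zx_2^b$ is attainable in $\bW$. For $b=0$ this is Lemma \ref{lem:moves}(i). The degree of $Zx_2^b$ is $2r+5+b$. By Proposition \ref{prop:density}, $x_2^{r+4+b}$ is attainable in $\bW$, and by Lemma \ref{lem:moves}(iii) it is attainable in $\bH$. By Proposition \ref{prop:density} again, every element of $\cP_{b+3}$ is attainable in $\bH$. By Lemma \ref{lem:moves}(ii), $Zx_2^{b+1}$ is attainable in $\bW$. The result follows by induction on $b$.
\end{proof}

\section{A manifold with kinks that no eigenmap embeds}\label{sec:example}

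We now prove Theorem \ref{th:2}, with the notation of Section \ref{sec:probes}. We insert infinitely many probes in one face of a polyhedron. The $j$-th probe is in charge of the eigenfunctions with eigenvalue less than $j$. Each probe perturbs all eigenfunctions, so that their parameters have to be chosen simultaneously.

\subsection{Continuity of the spectrum}

Let $\cK$ be the compact set of configurations $\cA=(\gamma,p)$ with $\gamma(0)=0$. For $\cA\in\cK$, the set
\[
M_\gamma:=\{x\in\R^d:\ x'\in[-1,1]^{d-1},\ \gamma(x')\le x_d\le3Ld\}
\]
is the closure of a connected Lipschitz domain. The eigenvalues and eigenfunctions of $\cA$ are the Neumann ones of $-\Delta_{M_\gamma,p}$. These eigenfunctions are solutions of $\cA$ in $\bB_{1/2}$. We let $\mathcal E_{\le j}(\cA)$ and $\mathcal E_{<j}(\cA)$ be the spans of the eigenfunctions with eigenvalues in $(0,j]$ and in $(0,j)$, with the norm of $L^2(M_\gamma,p\,dx)$.

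\begin{lemma}\label{lem:spectrum}
Let $\cA_i\to\cA$ in $\cK$. Then $\lambda_k(\cA_i)\to\lambda_k(\cA)$ for every $k$. Along a subsequence, any orthonormal eigenbases of the $\cA_i$ converge term by term, as solutions, to an orthonormal eigenbasis of $\cA$.
\end{lemma}

\begin{proof}
Restrictions of smooth functions on $\R^d$ are dense in $H^1(M_\gamma)$. Using them in the min-max principle gives $\limsup_i\lambda_k(\cA_i)\le\lambda_k(\cA)$. A vertical rescaling maps each $M_{\gamma_i}$ onto a cube, with uniform bi-Lipschitz constants. Reflecting across the faces of the cube, we see as in Lemma \ref{lem:compact} that the $k$-th eigenfunctions are bounded in $\cC^{0,\alpha}\cap H^1$ on the whole of $M_{\gamma_i}$. Along a subsequence they converge, for all $k$, to orthonormal eigenfunctions of $\cA$, with non-decreasing eigenvalues $\lambda_k'=\lim_i\lambda_k(\cA_i)$. Orthonormality gives $\lambda_k'\ge\lambda_k(\cA)$. Hence equality holds, and the limits form a basis.
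\end{proof}

We shall use two consequences of this lemma. In both, convergence holds along a subsequence, and means that the functions are sums of a fixed number of eigenfunctions, each of which converges.
\begin{enumerate}[label=(S\arabic*)]
\item Unit vectors $f_i\in\mathcal E_{\le j}(\cA_i)$ converge to a unit vector of $\mathcal E_{\le j}(\cA)$.
\item Every $f\in\mathcal E_{<j}(\cA)$ is a limit of functions $f_i\in\mathcal E_{<j}(\cA_i)$.
\end{enumerate}

\subsection{Choice of the probes}

For $j\ge3$, let $z_j\in\partial\bH$ be the point of the $x_2$-axis with $x_2=2^{-j}$, and let $\rho_j:=2^{-j^2}$. The closed discs $\{|x'-z_j'|\le\rho_j\}$ are pairwise disjoint and do not contain $0$. Let $\cK_j$ be the compact set of those $(\gamma,p)\in\cK$ such that $\gamma=\gamma_\bH$ on the $j$-th disc and $p=1$ on $\bB_{\rho_j}(z_j)$. We may assume that $\eps_0\le1/2$.

\begin{proposition}\label{prop:probe}
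For every $j\ge3$, there exist an integer $m$, a number $c>0$, a point $z_j^*$ and a probe on $\bH$ of size $\eps_0\rho_j$ with a two-point functional, indexed by the closed unit ball $\cQ_j$ of $\cP_m$, with the following property. Insert this probe at $z_j$, with any parameter $Q\in\cQ_j$, into any element of $\cK_j$, and let $\cA$ and $\ell_j$ be the resulting configuration and functional. Then a fixed ball around $z_j^*$ lies in the interior of the domain, the density equals $1$ on it, and
\begin{equation}\label{eq:key}
\big|Q[f](z_j^*)-\ell_j(f)\big|\le c\,\|f\|\le\max_{Q'\in\cQ_j}Q'[f](z_j^*)\qquad\text{for all }f\in\mathcal E_{\le j}(\cA).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the set of all unit vectors of the spaces $\mathcal E_{\le j}(\cA^0)$ with $\cA^0\in\cK_j$. They extend by reflection to analytic functions on $\bB_{\rho_j}(z_j)$. By (S1), every sequence in $\mathcal F$ has a subsequence that converges to an element of $\mathcal F$, locally uniformly in this ball with all derivatives.

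\textbf{Step 1.} We show that there exist $m$ and $c>0$ such that
\begin{equation}\label{eq:jets}
\max\{Q[f](z_j):Q\in\cP_m,\ |Q|\le1\}\ge2c\qquad\text{for all }f\in\mathcal F.
\end{equation}
Otherwise, compactness gives $f\in\mathcal F$ whose derivatives of positive order all vanish at $z_j$. Then $f$ is constant near $z_j$. Write $f=\sum_\lambda f_\lambda$, where the $f_\lambda$ are eigenfunctions with distinct eigenvalues $\lambda>0$. Applying $\Delta\prod_{\lambda'\ne\lambda}(\Delta+\lambda')$, we see that each $f_\lambda$ vanishes near $z_j$. In the interior of the domain, $f_\lambda$ solves $\Delta f_\lambda+2p^{-1}\nabla p\cdot\nabla f_\lambda+\lambda p^{-1}f_\lambda=0$, an equation with bounded coefficients. By unique continuation \cite{Aronszajn}, $f_\lambda=0$. This contradicts $\|f\|=1$.

\textbf{Step 2.} Let $n:=m+r+4$. By compactness, there exist a non-zero multiple $P$ of $x_2^n$ and an interior point $z_j^*$ of $\bH$ in $\bB_{\rho_j/2}(z_j)$ such that
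\[
|P[f](z_j)|\le c/4\quad\text{and}\quad|Q[f](z_j^*)-Q[f](z_j)|\le c/4\qquad\text{for all }f\in\mathcal F\text{ and }Q\in\cQ_j.
\]
Together with \eqref{eq:jets}, this gives, for the same $f$ and $Q$,
\begin{equation}\label{eq:limit}
\big|Q[f](z_j^*)-(P+Q)[f](z_j)\big|\le c/2,\qquad\max_{Q'\in\cQ_j}Q'[f](z_j^*)\ge7c/4.
\end{equation}

\textbf{Step 3.} By Propositions \ref{prop:allorders} and \ref{prop:density}, the set $P+\cQ_j$ is produced by a sequence of two-point probes on $\bH$, which we index by $Q\in\cQ_j$. We claim that every late enough term of this sequence has the required property. Only \eqref{eq:key} needs a proof, since the sizes tend to $0$.

Suppose that \eqref{eq:key} fails for infinitely many terms, with configurations $\cA_i^0\in\cK_j$, parameters $Q_i$ and unit vectors $f_i$. Along a subsequence, $Q_i\to Q$ and $\cA_i^0\to\cA^0\in\cK_j$. The configurations obtained after insertion also converge to $\cA^0$. By (S1), $f_i$ converges to some $f\in\mathcal F$. Each eigenfunction in the expansion of $f_i$ is a solution of the translated probe in $\bB_{\rho_j}(z_j)$. By Definition \ref{def:attainable}, the values of the two-point functionals on $f_i$ converge to $(P+Q)[f](z_j)$. The derivatives of $f_i$ at $z_j^*$ converge to those of $f$. Hence \eqref{eq:limit} implies \eqref{eq:key} for large $i$, a contradiction.
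\end{proof}

\subsection{Conclusion}

We use the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}. It states that a set-valued map from a non-empty compact convex subset of a Hausdorff locally convex space to itself has a fixed point, provided that its graph is closed and its values are non-empty and convex.

\begin{proof}[Proof of Theorem \ref{th:2}]
Let $\Theta:=\prod_{j\ge3}\cQ_j$, with the product topology. For $\theta=(Q_j)\in\Theta$, insert into $\bH$, for every $j$, the probe of Proposition \ref{prop:probe} at $z_j$ with parameter $Q_j$. We obtain a configuration $\cA(\theta)=(\gamma,p_\theta)\in\cK$, where $\gamma$ does not depend on $\theta$. The series that defines $p_\theta$ converges in $\cC^r$, uniformly in $\theta$. Hence $p_\theta$ depends continuously on $\theta$, and $\|p_\theta-1\|_{\cC^r}\le\eps_0$.

Set $M:=M_\gamma$ and $o:=0$. The probes accumulate only at $o$. Away from $o$, the set $M$ is thus locally a polyhedron and $p_\theta$ is smooth. The function $\gamma-\gamma_\bH$ vanishes outside the discs, and it is $O(2^{-j^2})$ on the $j$-th disc, where $|x'|\ge2^{-j-1}$. So it vanishes to infinite order at $0$. This proves (i) for every $\theta$.

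If the $j$-th probe is removed from $\cA(\theta)$, what remains belongs to $\cK_j$. Hence \eqref{eq:key} holds for $\cA(\theta)$ and every $j$, with $Q=Q_j$. Define
\[
F_j(\theta):=\big\{Q'\in\cQ_j:\ Q'[f](z_j^*)=Q_j[f](z_j^*)-\ell_j(f)\ \text{ for all }f\in\mathcal E_{<j}(\cA(\theta))\big\}.
\]
This set is convex. To see that it is not empty, associate with $f$ the linear form $Q'\mapsto Q'[f](z_j^*)$ on $\cP_m$. By \eqref{eq:key}, this identifies $\mathcal E_{<j}(\cA(\theta))$ with a subspace of $\cP_m^*$, on which $f\mapsto Q_j[f](z_j^*)-\ell_j(f)$ has norm at most $1$. This functional is therefore represented by an element of $\cQ_j$.

The graph of $F_j$ is closed. Indeed, let $\theta_i\to\theta$ and $Q_i'\to Q'$ with $Q_i'\in F_j(\theta_i)$, and let $f\in\mathcal E_{<j}(\cA(\theta))$. By (S2), $f$ is a limit of functions $f_i\in\mathcal E_{<j}(\cA(\theta_i))$ along a subsequence. Their values at the two points of $\ell_j$ and their derivatives at $z_j^*$ converge, so that the equation defining $F_j$ passes to the limit.

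The map $\theta\mapsto\prod_jF_j(\theta)$ therefore has a fixed point $\theta$, and we take $p:=p_\theta$. The relation $Q_j\in F_j(\theta)$ says that
\[
\ell_j(f)=0\qquad\text{for all }j\ge3\text{ and all }f\in\mathcal E_{<j}(\cA(\theta)).
\]
Each $\ell_j$ is a non-zero multiple of the difference of the evaluations at two distinct interior points of $M$, and it also vanishes on constants. Given $N$, we choose $j>\lambda_N$ and let $x_N$ and $y_N$ be the two points of $\ell_j$. This proves (ii).
\end{proof}

\end{document}
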